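# Look-Ahead Bias and Efficient Weighting for Subspace Algorithms in Singular Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate dynamic factor models with fewer shocks than static factors, the stacked past and the stacked future of the factors have singular covariance matrices. For principal components these matrices are invertible, but only because of estimation error. We ask what their inverses do in the canonical variate analysis (CVA) subspace algorithm.

Inverting the past is harmful if there are too many variables. For $N$ series of length $T$ with serially correlated idiosyncratic components, lagged principal components reveal future shocks. Under an explicit non-degeneracy condition, a least squares autoregression on the principal components recovers the shocks if and only if $N/T^2\to0$. A first order bias appears as soon as $N$ is of order $T^{3/2}$.

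Inverting the future, which has been held to destroy consistency, is generically beneficial. For zero-free transfer functions and $N=O(T^2)$ the original CVA algorithm is consistent, and it is efficient if also $T/N^2\to0$. For autoregressive factors with zeros at infinity we find the threshold at which it fails.

Two ridge terms remove both failures. The resulting algorithm needs no upper bound on $N$, attains the efficiency bound for observed factors, and consistently estimates the order and the number of zeros.

*Keywords:* approximate dynamic factor models, singular processes, subspace algorithms, asymptotic efficiency

## 1. Introduction

Large panels of economic time series $y_t\in\mathbb R^N$, $t=1,\dots,T$, are commonly described by the model

$$y_t=\Lambda F_t+\xi_t,\qquad F_t=Cx_t+Du_t,\qquad x_{t+1}=Ax_t+Bu_t. \tag{1}$$

Here $F_t\in\mathbb R^r$ are the static factors, $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^q$ are the shocks and $\xi_t$ is idiosyncratic. The transfer function $b(z)=D+zC(I-zA)^{-1}B$ is estimated by fitting a dynamic model to the first $r$ principal components $\hat F_t$. For regressors with a non-singular covariance matrix, replacing $F_t$ by $\hat F_t$ has no first order effect if $T/N^2\to0$ (Bai and Ng, 2006).

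For $q<r$ the factors generically follow a finite autoregression (Anderson and Deistler, 2008), but sufficiently many of their lags are exactly collinear. Hörmann and Nisol (2021) show that the resulting ill-conditioning damages forecasts, and they propose a regularization. Forni and Lippi (2023) and Forni et al. (2025) study the consistency of autoregressions that become singular in the limit. Cao, Picci and Lindquist (2023) exploit the exact relations between the components when the singular process is observed directly.

The closest work is Bauer (n.d.), who applies the CVA algorithm of Larimore (1983) to $\hat F_t$. CVA inverts the sample covariance matrices of both the past and the future. Bauer regularizes the first inverse, replaces the second by the identity matrix, and proves consistency. He argues that the regularization is immaterial for principal components, and that the original weight is consistent only for $q=r$. Giving up this weight may be costly, since for $q=r$ it is optimal (Bauer and Ljung, 2002) and makes CVA equivalent to maximum likelihood (Bauer, 2005).

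This paper asks what the nearly singular directions of the two matrices contain, and hence which inverse is safe. Generically the answer reverses the assessment above.

- The nearly singular directions of the past contain a two-sided filter of the shocks, with relative weight $\sqrt N/T$. Least squares exploits it (Theorem 1).
- The original weight on the future is efficient in the generic case. For other autoregressive factors its consistency is decided by a comparison of two canonical correlations (Theorem 2).
- Put $\mu=1/N+1/T$. Ridge terms $\mu$ for the past and $\sqrt\mu$ for the future give an estimator within order $\mu$, up to logarithms, of the efficient one for observed factors. The loss from the identity weight can be arbitrarily large (Theorem 3).

Section 2 states the assumptions and Section 3 derives the efficiency bound. Section 4 treats the unregularized inverses and Section 5 the regularized algorithm. Section 6 deals with the integer parameters and Section 7 concludes. All proofs are in the appendices.

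## 2. Model set

All limits are for $T\to\infty$ and $N=N(T)\to\infty$. Limits of random quantities are in probability unless stated otherwise.

**Assumption 1.** *The $u_t$ are i.i.d. with mean zero, variance $I_q$ and finite fourth moments. The system $(A,B,C,D)$ is minimal and stable with $n\ge1$, and $b(z)$ has rank $q$ for $|z|\le1$. Further $\Sigma=\mathbb EF_tF_t'>0$.*

**Assumption 2.** *The loadings are deterministic with $\Lambda'\Lambda/N\to I_r$. Further $\xi_t=\sum_{j\ge0}\Psi_{N,j}\omega_{t-j}$ with $\sum_j\sup_N\|\Psi_{N,j}\|<\infty$ in the spectral norm. The entries $\omega_{i,t}$ are independent of each other and of $(u_t)$. They have mean zero, variance one and uniformly bounded fourth moments.*

The limit $I_r$ is a normalization. We also choose the state basis such that $\mathbb Ex_tx_t'=I_n$. The next assumption is used only in Section 4. Let $\eta_t^N=\sqrt N(\Lambda'\Lambda)^{-1}\Lambda'\xi_t$.

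**Assumption 3.** *For each $k$, $N^{-1}\operatorname{tr}\mathbb E\xi_t\xi_{t-k}'\to\gamma(k)$. The autocovariances of $\eta_t^N$ converge to those of a process $\eta_t$ for which every $(\eta_1',\dots,\eta_k')'$ has non-singular variance.*

We take $(\eta_t)$ to be independent of $(u_t)$.

Let $\hat U\in\mathbb R^{N\times r}$ contain the leading orthonormal eigenvectors of $\sum_ty_ty_t'$. Put $\hat F_t=\hat U'y_t/\sqrt N$ and $H=\hat U'\Lambda/\sqrt N$. Lemma 2 shows that $H'H\to I_r$ and that, up to smaller terms,

$$Z_t:=H^{-1}\hat F_t\approx F_t+\frac{\eta_t^N}{\sqrt N}+\frac{\varphi_t}{T},\qquad \varphi_t=\Sigma^{-1}\sum_{k\in\mathbb Z}\gamma(k)F_{t-k}. \tag{2}$$

This is the expansion of Bai (2003), with the term of order $1/T$ retained. That term involves future factors, because the loadings are estimated from the whole sample.

Given integers $f$ and $p$, we write $a_t^+=(a_t',\dots,a_{t+f-1}')'$ and $a_t^-=(a_{t-1}',\dots,a_{t-p}')'$ for any sequence $a_t$. Further

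$$\langle a,c\rangle=T^{-1}\sum_{t=p+1}^{T-f+1}a_tc_t',\qquad \|a\|_T^2=\operatorname{tr}\langle a,a\rangle,\qquad\Gamma_\pm=\operatorname{Var}F_t^\pm .$$

A dagger denotes the Moore–Penrose inverse. The symbol $\tilde O(c_T)$ means $O_P((f+p)^kc_T)$ for some fixed $k$, which is $O_P(c_T)$ for fixed $f,p$.

## 3. State space representations and the efficiency bound

The system implies $F_t^+=\mathcal Ox_t+\mathcal Uu_t^+$. Here $\mathcal O$ stacks $CA^j$, $0\le j<f$, and $\mathcal U$ is the lower triangular block Toeplitz matrix of the impulse responses.

Let the columns of $D_\perp$ be an orthonormal basis of $\ker D'$. Let the columns of $V\in\mathbb R^{n\times m}$ be an orthonormal basis of the unobservable subspace of $(D_\perp'C,\ A-BD^\dagger C)$. With $C_0=D^\dagger CV$ there is a matrix $A_0$ such that

$$AV=VA_0+BC_0,\qquad CV=DC_0. \tag{3}$$

The zeros of $b$ are the reciprocals of the eigenvalues of $A_0$. Thus $m$ counts the zeros, including those at infinity. Let $\nu$ be the spectral radius of $A_0$, with $\nu=0$ if $m=0$. Lemma 1 shows $\nu<1$.

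In the *autoregressive case* $\nu=0$, the state is a linear function of $F_t^-$ for $p\ge n$. The *zero-free case* $m=0$ is generic for $q<r$. Terms involving $V$ are then absent.

Since $AA'+BB'=I_n$, we may complete $[A,B]$ to an orthogonal matrix by $q$ rows $[\bar C,\bar D]$. Put

$$\bar u_t=\bar Cx_t+\bar Du_t,\qquad\psi_t=\sum_{j\ge0}(C_0A_0^j)'u_{t+j},\qquad Q=\operatorname{Var}\psi_t .$$

By induction, $\bar u_t$ is white noise with variance $I_q$ and is uncorrelated with $x_{t+j}$ for $j\ge1$.

Define $\sigma_1\ge\dots\ge\sigma_n>0$ by letting $\sigma_j^{-2}$ be the eigenvalues of $I_n+VQ^{-1}V'$. By Lemma 1 these are the canonical correlations between the past and the future of $F_t$. Exactly $n-m$ of them equal one.

For $\theta=(\Theta_0,\Theta_1,\Theta_2)$ near zero, with $\Theta_0$ symmetric, let $b_\theta$ be the transfer function of

$$\mathbf M(\theta)=\begin{pmatrix}A&B\\C&D\end{pmatrix}+\begin{pmatrix}B\\D\end{pmatrix}[\Theta_1,\Theta_0]+\begin{pmatrix}V\\0\end{pmatrix}\Theta_2[\bar C,\bar D].$$

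Our benchmark is $b_{\theta_T}$, where

$$\theta_T=\Big(\tfrac12(\langle u,u\rangle-I_q),\ \ \langle u,x\rangle,\ \ Q^{-1}\langle\psi_t,\bar u_{t-1}\rangle\Big). \tag{4}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(I) The matrices $b_\theta(z)$ and $b(z)$ have the same column space for $|z|\le1$. The three blocks of $\sqrt T\theta_T$ are asymptotically independent and normal. The last two have variances $I$ and $I_q\otimes Q^{-1}$.*

*(II) Let $u_t$ be Gaussian. An estimator satisfying $\hat b=b_{\theta_T}+o_P(T^{-1/2})$ has the smallest asymptotic variance of the impulse responses among all estimators that are regular in the family $\{b_\theta\}$. This includes estimators that observe $F_1,\dots,F_T$ and know $\Lambda$ and the column spaces of $b(z)$.*

We call an estimator with this expansion *efficient*.

## 4. Canonical variate analysis

Let $\hat\Gamma_\pm=\langle\hat F^\pm,\hat F^\pm\rangle$. For a ridge parameter $\epsilon\ge0$ and a weight $W>0$, the algorithm is as follows.

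1. Compute $\hat F^+_{t|t-1}=\langle\hat F^+,\hat F^-\rangle(\hat\Gamma_-+\epsilon I)^{-1}\hat F_t^-$ and $\hat{\mathcal M}=\langle\hat F^+_{t|t-1},\hat F_t^+\rangle$.
2. Let $\hat\sigma_1^2\ge\hat\sigma_2^2\ge\dots$ be the eigenvalues of $W\hat{\mathcal M}$. Let the columns of $\hat S$ span the eigenspace of the first $n$, and put $\hat x_t=\hat S'\hat F^+_{t|t-1}$.
3. Regress $\hat F_t$ on $\hat x_t$. Let $\hat u_t$ be the first $q$ principal components of the residuals, scaled such that $\langle\hat u,\hat u\rangle=I_q$.
4. Regress $\hat x_{t+1}$ and $\hat F_t$ on $(\hat x_t,\hat u_t)$ to obtain $(\hat A,\hat B,\hat C,\hat D)$.

The *original algorithm* uses $\epsilon=0$ and $W=\hat\Gamma_+^{-1}$.

Factors and shocks are identified only up to a change of basis. We therefore let $\hat b$ denote the estimated transfer function multiplied by $H^{-1}$ from the left, and from the right by an orthogonal matrix that makes $D^\dagger\hat b(0)$ symmetric positive semidefinite. Error bounds for $\hat b$ are uniform in $|z|\le1$.

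In this section Assumptions 1–3 hold, $q<r$, $\nu=0$, the integers $f,p>n$ are fixed, and

$$\kappa_T=\sqrt N/T\to\kappa\in[0,\infty].$$

Let the columns of $\mathcal N_\pm$ be orthonormal bases of $\ker\Gamma_\pm$. These kernels are non-trivial: $\operatorname{rank}\Gamma_-\le n+pq<pr$, and likewise for $\Gamma_+$.

### 4.1. Inverting the past

For $\epsilon=0$ the first block of step 1 is a least squares autoregression. Let $\hat\varepsilon_t$ be the residuals from regressing $Z_t$ on $Z_t^-$, and let $\hat\Omega=\langle\hat\varepsilon,\hat\varepsilon\rangle$. Their targets are $Du_t$ and $DD'$. Define

$$\ell=\mathbb E\,u_t(\mathcal N_-'\varphi_t^-)',\qquad G_\eta=\operatorname{Var}(\mathcal N_-'\eta_t^-).$$

Let $G_\varphi$ be the variance of the residual from projecting $\mathcal N_-'\varphi_t^-$ on $F_t^-$.

**Theorem 1.** *(I) If $\kappa<\infty$, then*

$$\hat\Omega\to D(I_q-P_\kappa)D',\qquad P_\kappa=\kappa^2\ell\,(G_\eta+\kappa^2G_\varphi)^{-1}\ell' .$$

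*If $\kappa=\infty$, then $\hat\Omega\le D(I_q-P_\infty)D'+o_P(1)$ with $P_\infty=\ell G_\varphi^\dagger\ell'$, and equality holds if $G_\varphi>0$. For $\ell\ne0$, each of the statements $\hat\Omega\to DD'$ and $\|\hat\varepsilon-Du\|_T\to0$ holds if and only if $N/T^2\to0$.*

*(II) If $\kappa=0$, then*

$$\hat\Omega=D\Big(\langle u,u\rangle-\frac N{T^2}\,\ell G_\eta^{-1}\ell'\Big)D'+o_P\Big(\frac N{T^2}+\frac1{\sqrt T}\Big)+O_P\Big(\frac1N\Big).$$

*(III) Let $\gamma(k)=\gamma(0)\rho^{|k|}$ with $\gamma(0)>0$ and $0<|\rho|<1$. Then $\ell=0$ if and only if the column space of $b(\rho)$ is invariant under $\Sigma$. If $\Sigma$ has distinct eigenvalues, this happens for at most $rn$ values of $\rho$.*

Distinct eigenvalues are a standard assumption (Bai, 2003). By (III), every singular autoregressive model satisfying it is affected for all but finitely many $\rho$. By (II), inference that ignores the estimation of the factors then needs $N=o(T^{3/2})$ in addition to the usual condition $T/N^2\to0$.

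**Example 1.** Let $F_t=(u_t,au_{t-1})'$ with $0<a<1$, and let $\Lambda'\Lambda=NI_2$. Let the $\xi_{i,t}$ be independent Gaussian AR(1) processes with unit variance and coefficient $\rho\neq0$. Take $p=3$ and $\kappa=\infty$.

The vector $F_t^-$ spans $u_{t-1},\dots,u_{t-4}$. The kernel of $\Gamma_-$ is given by $aF_{1,t-j-1}-F_{2,t-j}=0$ for $j=1,2$. The same combinations of $\varphi_t^-$ equal $(a-1/a)\sum_k\rho^{|k|}u_{t-j-1+k}$. Modulo $F_t^-$, they span

$$\sum_{k\ge0}\rho^ku_{t+k}\qquad\text{and}\qquad\sum_{k\ge0}\rho^ku_{t-5-k}.$$

Hence $G_\varphi>0$ and $P_\infty=1-\rho^2$. The first factor is white noise with variance one, yet its estimated innovation variance tends to $\rho^2$. The sample correlation between the estimated and the true shock tends to $|\rho|$.

The rank reduction in step 2 need not help. For $\epsilon=0$, $W=I$ and $f=1$, which is the observability index here, $\hat{\mathcal M}$ tends to $\operatorname{diag}(1-\rho^2,a^2)$ in the coordinates of $Z_t$. If $a^2<1-\rho^2$, the spurious predictor is selected as the state, and $\|\hat D\|^2\to\max(\rho^2,a^2)<1$.

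**Remark 1.** Any consistency theorem for autoregressions on principal components needs a hypothesis that excludes Example 1. The stationary consistency theorem of Bauer (n.d.) is stated for a regularized estimator. The example shows that this regularization cannot be dropped.

### 4.2. Inverting the future

Let $\tau_1\ge\tau_2\ge\dots$ be the canonical correlations between $\mathcal N_+'\eta_t^+$ and $\mathcal N_-'\eta_t^-$. Remark 1 of Bauer (n.d.) observes that idiosyncratic correlations survive in the limit. The next result determines when they matter.

**Theorem 2.** *Consider the original algorithm.*

*(I) If $m=0$ and $\kappa<\infty$, then $\hat b=b_{\theta_T}+O_P(\mu)$. Hence $\hat b$ is consistent, and it is efficient if $T/N^2\to0$.*

*(II) If $\kappa=0$, the $\hat\sigma_j$ converge to the ordered list of all $\sigma_j$ and $\tau_j$, padded with zeros. If $\sigma_n>\tau_1$, then $\hat b$ is consistent. If $\sigma_n<\tau_1$ and the entries $n$ and $n+1$ of the list differ, then $\hat b$ is inconsistent.*

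Thus for zero-free systems the original algorithm remains efficient when $N$ is of order $T^2$, although for $\ell\neq0$ its first regression is then inconsistent.

**Example 2.** In Example 1 take instead $F_t=(v_t,av_{t-1})'$ with $v_t=\alpha v_{t-2}+u_t$ and $0<|\alpha|<1$. Let $\kappa=0$. Then $n=2$, $m=1$, $\nu=0$ and $(\sigma_1,\sigma_2)=(1,|\alpha|)$.

The kernel relations produce $\zeta_t=a\eta_{1,t-1}-\eta_{2,t}$, which has autocorrelations $\rho^{|k|}$. The past contains $\zeta_{t-1},\zeta_{t-2},\dots$ and the future contains $\zeta_{t+1},\zeta_{t+2},\dots$. Hence $\tau_1=\rho^2$ and $\tau_2=0$. The original algorithm is consistent for $|\alpha|>\rho^2$ and inconsistent for $|\alpha|<\rho^2$.

## 5. Regularized weights

We now allow any $q\le r$, any $\nu<1$ and arbitrarily large $N$. Let $f,p>n$. If $\nu=0$, both are fixed. If $\nu>0$, we require for some $\delta,c>0$

$$\min(f,p)\ge\frac{(1+\delta)\log T}{2|\log\nu|},\qquad f+p=O((\log T)^c),\qquad N\ge T^\delta. \tag{5}$$

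**Theorem 3.** *Let Assumptions 1 and 2 hold, and use $\epsilon=\mu=1/N+1/T$.*

*(I) For $W=(\hat\Gamma_++\sqrt\mu\,I)^{-1}$ we have*

$$\hat b=b_{\theta_T}+\tilde O(\mu),\qquad\hat\sigma_j^2=\sigma_j^2+\tilde O(\sqrt\mu)\ \ (j\le n),\qquad\hat\sigma_{n+1}^2=\tilde O(\sqrt\mu).$$

*In particular $\hat b$ is consistent. It is efficient if $\nu=0$ and $T/N^2\to0$, or if $\nu>0$ and $N\ge T^{1/2+\delta}$.*

*(II) For $W=I$, fixed $f>n$ and $p$ as above,*

$$\hat b(z)=b_{\theta_T}(z)+zC(I-zA)^{-1}\Delta_T\,\vartheta(z)+o_P(T^{-1/2})+\tilde O(\mu),$$

*where $\vartheta(z)=\bar D+z\bar C(I-zA)^{-1}B$. The vector $\sqrt T\operatorname{vec}\Delta_T$ is asymptotically independent of $\sqrt T\theta_T$ and normal with mean zero and variance*

$$I_q\otimes\big(\mathcal O^\dagger\mathcal U\mathcal U'(\mathcal O^\dagger)'-VQ^{-1}V'\big).$$

Both parts remain true if the ridge term for the past is replaced by the eigenvalue floor of Bauer (n.d.) with a small fixed threshold. This is shown after Lemma 3.

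Since $\vartheta$ is all-pass and $(C,A)$ is observable, the extra term in (II) vanishes only if $\Delta_T=0$. In the zero-free case with $T/N^2\to0$, the identity weight is therefore efficient if and only if $\mathcal O'\mathcal U=0$.

By Proposition 1, the weight in (I) estimates the column space of $b(z)$, in the coordinates of $Z_t$, with error $\tilde O(1/N+1/T)$. The identity weight can lose this faster rate.

**Example 3.** Let $F_t=(u_t+au_{t-1},\,au_{t-1})'$ with $a\ne0$, and let $T/N^2\to0$. Here $A=0$, $B=1$, $m=0$ and $\mathcal O^\dagger\mathcal Uu_t^+=u_t/(2a)$. The asymptotic variance of $\sqrt T\hat A$ is $1$ for the weight in (I). It is $1+1/(4a^2)$ for the identity weight. The extra error $z^2C\Delta_T$ lies outside the column space of $b(z)$ for $z\neq0$, so this space is then estimated only at rate $T^{-1/2}$.

## 6. Choice of the integers

Breitung and Pigorsch (2013) use unit canonical correlations to count dynamic factors. Bauer (n.d., Section 6.3) notes that neither the non-zero nor the unit canonical correlations of $\hat F_t$ reliably identify $n$. The eigenvalues in Theorem 3(I) do identify it, and they are computed without knowing $n$ or $q$.

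**Corollary 1.** *In the setting of Theorem 3(I), with probability tending to one,*

$$n=\#\{j:\hat\sigma_j^2>\mu^{1/4}\},\qquad m=\#\{j:\mu^{1/4}<\hat\sigma_j^2<1-\mu^{1/4}\},$$

*and exactly $q$ eigenvalues of the residual variance in step 3 exceed $\mu^{1/4}$.*

Zero-freeness can thus be decided consistently from the data. The thresholds have not been tuned for finite samples.

## 7. Conclusions

The nearly singular directions of stacked principal components contain averaged idiosyncratic noise and a two-sided filter of the shocks. The noise can displace weak states in the original CVA algorithm. The filter biases least squares when $N$ is large relative to $T$. Ridge terms of two different orders suppress both effects and preserve the efficiency of the canonical weight.

The results are for a fixed stationary system without zeros on the unit circle. Integrated factors and uniformity over systems are not treated.

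## References

Anderson, B.D.O., Deistler, M. (2008). Properties of zero-free transfer function matrices. SICE Journal of Control, Measurement, and System Integration 1, 284–292.

Bai, J. (2003). Inferential theory for factor models of large dimensions. Econometrica 71, 135–171.

Bai, J., Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. Econometrica 74, 1133–1150.

Bauer, D. (2005). Comparing the CCA subspace method to pseudo maximum likelihood methods in the case of no exogenous inputs. Journal of Time Series Analysis 26, 631–668.

Bauer, D. (n.d.). Using subspace algorithms for the estimation of linear state space models in the context of approximate dynamic factor models. Draft, Bielefeld University.

Bauer, D., Ljung, L. (2002). Some facts about the choice of the weighting matrices in Larimore type of subspace algorithms. Automatica 38, 763–773.

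Breitung, J., Pigorsch, U. (2013). A canonical correlation approach for selecting the number of dynamic factors. Oxford Bulletin of Economics and Statistics 75, 23–36.

Cao, W., Picci, G., Lindquist, A. (2023). Identification of low rank vector processes. Automatica 151; arXiv:2111.10899.

Davies, R.B. (1973). Asymptotic inference in stationary Gaussian time-series. Advances in Applied Probability 5, 469–497.

Forni, M., Gambetti, L., Lippi, M., Sala, L. (2025). Common components structural VARs. RECent Working Paper 159.

Forni, M., Lippi, M. (2023). Estimating singular VARs by means of non-singular approximations. EIEF Working Paper.

Hörmann, S., Nisol, G. (2021). Prediction of singular VARs and an application to generalized dynamic factor models. Journal of Time Series Analysis 42, 295–313.

Karabiyik, H., Reese, S., Westerlund, J. (2017). On the role of the rank condition in CCE estimation of factor-augmented panel regressions. Journal of Econometrics 197, 60–64.

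Larimore, W.E. (1983). System identification, reduced order filters and modeling via canonical variate analysis. Proceedings of the American Control Conference, 445–451.

van der Vaart, A.W. (1998). Asymptotic Statistics. Cambridge University Press.

## Appendix A. Preliminary Lemmas

Inequalities between random quantities are understood to hold with probability tending to one. Generic positive constants are denoted by $c$.

If $w$ has independent standardized entries with bounded fourth moments, then

$$\operatorname{Var}(w'Jw)\le c\|J\|_F^2 \tag{A.1}$$

for every matrix $J$. Consequently, sample covariances of scalar filters of $(u_t,\omega_t)$ with uniformly bounded transfer functions have standard deviation $O(T^{-1/2})$. We use this without further mention.

Let $\psi_t^f$ consist of the first $f$ terms of $\psi_t$, and let $Q_f=\operatorname{Var}\psi_t^f$.

**Lemma 1.** *Let Assumption 1 hold and let $f,p\ge n$.*

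*(I) We have $\nu<1$ and $Q_f\ge Q_n>0$. There is a matrix $K$ such that $\underline A=A-KC$ has spectral radius $\nu$ and $x_{t+1}=\underline Ax_t+KF_t$.*

*(II) There is a matrix $S_0$, bounded uniformly in $f$, with*

$$S_0'\mathcal O=I_n,\qquad S_0'\mathcal Uu_t^+=VQ_f^{-1}\psi_t^f,\qquad\Gamma_+S_0=\mathcal O(I_n+VQ_f^{-1}V').$$

*(III) The non-zero eigenvalues of $\Gamma_\pm$ are bounded away from zero uniformly in $f,p$.*

*Proof.* (I) Let $A_0v=\lambda v$ with $v\ne0$. By (3), $(\lambda I-A)Vv=-BC_0v$. If $C_0v=0$, then $Vv$ is an unobservable eigenvector of $(C,A)$. Hence $(C_0,A_0)$ is observable and $Q_n>0$. If $|\lambda|\ge1$, then $b(1/\lambda)C_0v=DC_0v-CVv=0$, contrary to Assumption 1.

By pole placement, some $K_0$ makes $A-BD^\dagger C-K_0D_\perp'C$ nilpotent modulo the column space of $V$. On that space it acts as $A_0$. Take $K=BD^\dagger+K_0D_\perp'$, for which $KD=B$.

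(II) As in Lemma 1 of Bauer (n.d.), consider for $0\le j<f$

$$F^{(j)}=F_{t+j}-C\sum_{i=1}^j\underline A^{i-1}KF_{t+j-i}=C\underline A^jx_t+Du_{t+j}.$$

This is an invertible and uniformly bounded transformation of $F_t^+$. Output injection preserves the unobservable subspace, so the vectors $D_\perp'F^{(j)}$, $j<n$, determine $x^\perp=(I-VV')x_t$. Put

$$v^{(j)}=D^\dagger(F^{(j)}-C\underline A^jx^\perp)=C_0A_0^jV'x_t+u_{t+j}.$$

Define $S_0$ as the matrix of the resulting linear map

$$F_t^+\mapsto x^\perp+VQ_f^{-1}\sum_{j<f}(C_0A_0^j)'v^{(j)}=x_t+VQ_f^{-1}\psi_t^f .$$

It is uniformly bounded and satisfies the first two identities. Let $\mathcal O_0$ stack $C_0A_0^j$, $j<f$. Iterating (3) gives

$$\mathcal U\mathcal O_0=\mathcal OV. \tag{A.2}$$

The third identity follows from $\Gamma_+=\mathcal O\mathcal O'+\mathcal U\mathcal U'$ and $\mathcal U'S_0=\mathcal O_0Q_f^{-1}V'$.

(III) We have $F^{(j)}=C\underline A^jx^\perp+Dv^{(j)}$. Hence every linear combination $w$ of $F_t^+$ equals $\beta_\perp'x^\perp+\sum_j\beta_j'v^{(j)}$ with $V'\beta_\perp=0$, and $\mathbb Ew^2\ge\|\beta_\perp\|^2+\sum_j\|\beta_j\|^2$. It follows that $w=k'F_t^+$ for some $k$ with $\|k\|^2\le c\,\mathbb Ew^2$.

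Apply this to $w=k_0'F_t^+$, where $k_0$ is a unit eigenvector of $\Gamma_+$ with eigenvalue $\lambda>0$. Since $k-k_0\in\ker\Gamma_+$, we get $1\le\|k\|^2\le c\lambda$. Finally, $\Gamma_-$ is a block permutation of $\Gamma_+$ with $f=p$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold and put $e_t=Z_t-F_t$. Then $H'H\to I_r$ and $\|e-N^{-1/2}\eta^N\|_T=O_P(\mu)$. If also Assumption 3 holds, then*

$$\|e-N^{-1/2}\eta^N-T^{-1}\varphi\|_T=o_P(T^{-1})+O_P(N^{-1/2}\sqrt\mu).$$

*The norms may be taken over all of $t=1,\dots,T$.*

*Proof.* Let $Y,\Xi,F,\hat F,Z$ have rows $y_t',\xi_t',F_t',\hat F_t',Z_t'$. Put $M_N=\Lambda'\Lambda/N$ and $\check F=Y\Lambda(\Lambda'\Lambda)^{-1}=F+N^{-1/2}\eta^N$. Let $P_\perp$ project onto $\ker\Lambda'$. Then

$$YY'/N=\check FM_N\check F'+\mathcal G,\qquad\mathcal G=\Xi P_\perp\Xi'/N .$$

The matrix $\mathbb E\mathcal G$ is Toeplitz, with entries dominated by a summable sequence not depending on $N$. By (A.1), $\operatorname{Var}(v'\mathcal Gw)\le c\|v\|^2\|w\|^2/N$ for deterministic $v,w$. Since $F$ is independent of $\Xi$,

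$$\|\mathcal G\|/T=O_P(T^{-1}+N^{-1/2}),\qquad\|(\mathcal G-\mathbb E\mathcal G)F/T\|_T=O_P((NT)^{-1/2}). \tag{A.3}$$

The matrix $\hat F\hat F'$ is the best rank $r$ approximation of $YY'/N$. Therefore

$$\|\hat F\hat F'-\check FM_N\check F'\|\le2\|\mathcal G\|=o_P(T). \tag{A.4}$$

Hence $(\check F'\hat F/T)(\hat F'\check F/T)\to\Sigma^2$, so $\check F'\hat F/T$ has a bounded inverse.

Let $\hat\Phi$ be the diagonal matrix of the $r$ leading eigenvalues of $YY'/(NT)$. Then $\hat F\hat\Phi=YY'\hat F/(NT)$ and $M_N\check F'\hat F/T=H'\hat\Phi$. Multiplying the first equation by $(H'\hat\Phi)^{-1}$ from the right gives

$$Z-\check F=\mathcal G\hat F(M_N\check F'\hat F)^{-1}=\mathcal GZ(M_N\check F'Z)^{-1}.$$

The first expression yields $\|Z-F\|_T=O_P(T^{-1}+N^{-1/2})$. Thus $M_N\check F'Z/T\to\Sigma$, and (A.4) with $\hat F=ZH'$ gives $H'H\to I_r$.

In the second expression, (A.3) shows that replacing $\mathcal GZ$ by $(\mathbb E\mathcal G)F$ costs $O_P((NT)^{-1/2}+N^{-1}+T^{-2})$. The remaining term is $O_P(1/T)$. Under Assumption 3 it equals $T^{-1}\varphi+o_P(T^{-1})$ by dominated convergence. ∎

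For any filter $a_t$ of $u_t$ as above, Lemma 2 and the independence of $\eta^N$ and $u$ imply

$$\|e^\pm\|_T=\tilde O(\sqrt\mu),\qquad\langle e^\pm,a\rangle=\tilde O(\mu). \tag{A.5}$$

From now on we work with $Z_t$ in place of $\hat F_t$, so that $\hat\Gamma_\pm=\langle Z^\pm,Z^\pm\rangle$. The ridge terms of Theorem 3 then become matrices $E_\pm$ with

$$\tfrac12\mu I\le E_-\le2\mu I,\qquad\tfrac12\sqrt\mu\,I\le E_+\le2\sqrt\mu\,I .$$

Define $(Ra)_t=\langle a,Z^-\rangle(\hat\Gamma_-+E_-)^{-1}Z_t^-$. This operator acts componentwise, is self-adjoint and satisfies $0\le R\le I$. Put $|a|_R^2=\operatorname{tr}\langle Ra,a\rangle$ and

$$g_t=Z_t^+-\mathcal Ox_t=\mathcal Uu_t^++e_t^+ .$$

**Lemma 3.** *In the setting of either part of Theorem 3, $|g|_R=\tilde O(\sqrt\mu)$ and $\langle Rx,x\rangle=I_n+\tilde O(\sqrt\mu)$. Let $\hat S$ be a random matrix with $\hat S'\mathcal O=I_n$ and $\hat S=\tilde O(1)$. Then $d=R\hat S'Z^+-x$ satisfies*

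$$\|d\|_T=\tilde O(\sqrt\mu),\qquad\langle d,u\rangle=\tilde O(\mu),\qquad\langle d_t,\bar u_{t-1}\rangle=\hat S'\mathcal U\langle u_t^+,\bar u_{t-1}\rangle+\tilde O(\mu).$$

*Proof.* The vector $F_t^-$ is a linear function of $s_t^*=(x_{t-p}',(u_t^-)')'$. We have $\langle s^*,s^*\rangle=I+o_P(1)$ and $\langle u^+,s^*\rangle=\tilde O(T^{-1/2})$. Together with (A.5) this gives, uniformly in the vector $k$,

$$\|\langle u^+,k'Z^-\rangle\|\le\tilde O(T^{-1/2})\|k'F^-\|_T+\tilde O(\mu)\|k\|\le\tilde O(\sqrt\mu)\big(\|k'Z^-\|_T+\sqrt\mu\,\|k\|\big).$$

The last bracket is at most $c\,(k'(\hat\Gamma_-+E_-)k)^{1/2}$. Hence $|u^+|_R=\tilde O(\sqrt\mu)$, and so $|g|_R=\tilde O(\sqrt\mu)$.

Let $a_t=(x_t',\bar u_{t-1}')'$, which is a linear function of $(x_{t-1},F_{t-1})$. By Lemma 1(I), $a_t=\mathcal KF_t^-+Jx_{t-p}$ with $\|\mathcal K\|=O(1)$ and $\|J\|=O(\|\underline A^{p-1}\|)=O(T^{-1/2})$. Thus $\tilde a=a-\mathcal KZ^-$ satisfies $\|\tilde a\|_T=\tilde O(\sqrt\mu)$ and $\langle g,\tilde a\rangle=\tilde O(\mu)$.

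Moreover $(I-R)\mathcal KZ^-=\mathcal KE_-(\hat\Gamma_-+E_-)^{-1}Z^-$. This implies

$$\langle(I-R)\mathcal KZ^-,\mathcal KZ^-\rangle\le\mathcal KE_-\mathcal K',\qquad\|\langle g,(I-R)\mathcal KZ^-\rangle\|\le|g|_R\,\|\mathcal KE_-\mathcal K'\|^{1/2}.$$

Since $\mathcal KE_-\mathcal K'=\tilde O(\mu)$, the Cauchy–Schwarz inequality gives

$$\langle(I-R)a,a\rangle=\tilde O(\mu),\qquad\langle g,(I-R)a\rangle=\tilde O(\mu). \tag{A.6}$$

The second bound holds in the same way with $u$ in place of $g$. The remaining claims follow from (A.5), (A.6) and $d=-(I-R)x+\hat S'Rg$, using $(I-R)^2\le I-R$, $R^2\le R$ and $\|\langle Rg,u\rangle\|\le|g|_R|u|_R$. ∎

The proof uses only $E_-\ge0$, $\hat\Gamma_-+E_-\ge c\mu I$ and $\mathcal KE_-\mathcal K'=\tilde O(\mu)$. Suppose instead that all eigenvalues below a small fixed threshold are raised to it. The first two properties are then clear. For the third, work in the coordinates in which the floor is applied, and project the rows of $\mathcal K$ onto the range of the population covariance matrix. This leaves $\mathcal KF_t^-$ unchanged. By Lemma 1(III) and the Davis–Kahan inequality, these rows have components $\tilde O(\sqrt\mu)$ in the modified eigenspace, as required.

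**Lemma 4.** *Suppose that in some basis $\hat x=x+d$ with $\|d\|_T=\tilde O(\sqrt\mu)$ and $\langle d,u\rangle=\tilde O(\mu)$. Then $\hat b$ has the realization*

$$\mathbf M(0)+\begin{pmatrix}B\\D\end{pmatrix}\big[\langle u,x\rangle,\ \tfrac12(\langle u,u\rangle-I)\big]+\begin{pmatrix}I_n\\0\end{pmatrix}\langle d_t,\bar u_{t-1}\rangle[\bar C,\bar D]+\tilde O(\mu).$$

*If only $\|d\|_T\to0$, then $\hat b$ is consistent.*

*Proof.* Multiply $\hat x$ by $\langle x,x\rangle\langle\hat x,x\rangle^{-1}=I+\tilde O(\sqrt\mu)$. This achieves $\langle d,x\rangle=0$. It changes $\langle d,u\rangle$ and $\langle d_t,\bar u_{t-1}\rangle$ by $\tilde O(\mu)$, because $x_t$ is uncorrelated with $u_t$ and $\bar u_{t-1}$.

The residuals in step 3 are within $\tilde O(\sqrt\mu)$ of $Du$ in $\|\cdot\|_T$. Rotate $\hat u$ such that $\langle\hat u,u\rangle$ is symmetric positive definite. Then $\|\hat u-u\|_T=\tilde O(\sqrt\mu)$. Expanding $\langle\hat u,\hat x\rangle=0$ and $\langle\hat u,\hat u\rangle=I$ gives

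$$\langle\hat u-u,x\rangle=-\langle u,x\rangle+\tilde O(\mu),\qquad\langle\hat u-u,u\rangle=-\tfrac12(\langle u,u\rangle-I)+\tilde O(\mu).$$

Let $s_t=(x_t',u_t')'$ and $\hat s_t=(\hat x_t',\hat u_t')'$. The regressand in step 4 equals $\mathbf M(0)s_t+(d_{t+1}',e_t')'$, and $\langle\hat s,\hat s\rangle=I+\tilde O(\sqrt\mu)$. The regression coefficient is therefore

$$\mathbf M(0)-\mathbf M(0)\langle\hat s-s,s\rangle+\begin{pmatrix}\langle d_t,s_{t-1}\rangle\\\langle e,s\rangle\end{pmatrix}+\tilde O(\mu).$$

Dropping an end point changes these sums by at most $T^{-1/2}\tilde O(\sqrt\mu)=\tilde O(\mu)$. Now insert (A.5) and $s_{t-1}=[A,B]'x_t+[\bar C,\bar D]'\bar u_{t-1}$ to obtain the stated realization.

In this realization $D^\dagger\hat D$ is symmetric up to $\tilde O(\mu)$. Passing to the rotation used in the definition of $\hat b$ thus has an effect of that order. The same steps with $o_P(1)$ errors prove the last claim. ∎

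## Appendix B. Proof of the Theorems

### B.1. Proof of Proposition 1

Equation (3) implies $zC(I-zA)^{-1}V=b(z)\,zC_0(I-zA_0)^{-1}$. Both perturbations in $\mathbf M(\theta)$ therefore act as additional inputs to $b$. Hence $b_\theta=bw_\theta$, where $w_\theta$ is square, rational and smooth in $\theta$, with $w_0=I_q$. For small $\theta$ it is stable and stably invertible, which proves the claim on column spaces. To first order in $\theta$, with $L$ the lag operator,

$$w_\theta(L)u_t=u_t+\Theta_0u_t+\Theta_1x_t+\sum_{j\ge0}C_0A_0^j\Theta_2\bar u_{t-1-j}. \tag{B.1}$$

Let $\lambda_t=\sum_{j\ge0}J_ju_{t+j}$ with exponentially decaying $J_j$. Then

$$\sqrt T\langle\lambda_t,\bar u_{t-1}\rangle=T^{-1/2}\sum_t\sum_jJ_ju_t\bar u_{t-1-j}'+o_P(1). \tag{B.2}$$

The summands in $t$ are stationary ergodic martingale differences, whose vectorization has variance $I_q\otimes\operatorname{Var}\lambda_t$. They are uncorrelated with $u_tx_t'$ and $u_tu_t'-I$, which are also uncorrelated with each other. The martingale central limit theorem proves (I).

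For (II), put $v_t=w_\theta(L)u_t$, so that $F_t=b(L)v_t$. A smooth Gaussian family with stable and stably invertible square rational transfer functions is locally asymptotically normal, with the conditional likelihood score as central sequence (Davies, 1973). By (B.1), the normalized score in direction $\theta$ is, up to $o_P(1)$,

$$\sqrt T\,\Big(\operatorname{tr}\Theta_0(\langle u,u\rangle-I)+\operatorname{tr}\Theta_1'\langle u,x\rangle+\operatorname{tr}\Theta_2'\langle\psi_t,\bar u_{t-1}\rangle\Big).$$

Its asymptotic variance is $2\|\Theta_0\|_F^2+\|\Theta_1\|_F^2+\operatorname{tr}\Theta_2'Q\Theta_2$. Hence the inverse information times the score is $\sqrt T\theta_T$.

The sample $F_1,\dots,F_T$ is a function of $v_1,\dots,v_T$ and $\sum_{j\ge0}A^jBv_{-j}$. For $\theta=O(T^{-1/2})$ the latter vector is, given $v_1,\dots,v_T$, normal with mean $O_P(T^{-1/2})$ and variance $I+O(T^{-1/2})$. Observing it changes the log likelihood ratio by $o_P(1)$. The law of $y$ given $F$ does not depend on $\theta$.

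By the convolution theorem, the inverse information bounds the asymptotic variance of regular estimators. By Le Cam's third lemma, an estimator with the stated expansion is regular, and it attains this bound (van der Vaart, 1998, Chapters 6–8). ∎

### B.2. Proof of Theorem 1

We rescale the degenerate directions, a device used by Karabiyik, Reese and Westerlund (2017) for cross-sectional averages. Let the columns of $\mathcal R_\pm$ be orthonormal bases of the ranges of $\Gamma_\pm$. Then $Z_t^\pm$ spans the same space as

$$\big(\mathcal R_\pm'Z_t^\pm,\ \sqrt N\mathcal N_\pm'e_t^\pm\big).$$

Let $\kappa<\infty$. By Lemma 2, the sample second moments of these vectors, jointly with $u$ and $x$ and at fixed lags, converge to the second moments of

$$\big(\mathcal R_\pm'F_t^\pm,\ \mathcal N_\pm'(\eta_t^\pm+\kappa\varphi_t^\pm)\big). \tag{B.3}$$

For each sign this vector has non-singular variance by Assumption 3. In particular $\hat\Gamma_\pm\ge(c/N)I$.

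Let $\Pi_\pm$ be the sample projection onto $Z^\pm$. Since $x_t=\mathcal KF_t^-$ for a fixed $\mathcal K$, we have $\hat\varepsilon=(I-\Pi_-)(Du+e-C\mathcal Ke^-)$. For every $\kappa$, (A.5) gives

$$\hat\Omega=D\big(\langle u,u\rangle-\langle\Pi_-u,u\rangle\big)D'+O_P(\mu+\sqrt\mu\,\|\Pi_-u\|_T),\qquad\|\hat\varepsilon-Du+D\Pi_-u\|_T\to0. \tag{B.4}$$

(I) For $\kappa<\infty$, use (B.3) and the partitioned inverse formula. Since $u_t$ is uncorrelated with $F_t^-$ and $\eta$, we obtain $\langle\Pi_-u,u\rangle\to P_\kappa$.

For $\kappa=\infty$, Lemma 2 gives $\|Te-\varphi\|_T\to0$. Let the columns of $J$ be a basis of the range of $G_\varphi$. The regressors $(\mathcal R_-'Z^-,\,TJ'\mathcal N_-'Z^-)$ have a non-singular limiting variance, and the variance of $u$ explained by them tends to $P_\infty$. Further regressors can only increase it. There are none if $G_\varphi>0$.

The rows of $\ell$ lie in the range of $G_\varphi$, because $u_t$ is uncorrelated with $F_t^-$. Hence $\ell\ne0$ implies $P_\kappa\ne0$ for all $\kappa\in(0,\infty]$. Now apply (B.4).

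(II) For $\kappa=0$, Lemma 2 shows that the sample covariance of $u$ with the rescaled regressors is $\kappa_T([0,\ell]+o_P(1))+O_P(\sqrt\mu)$. Their limiting variance is block diagonal with second block $G_\eta$. Therefore

$$\langle\Pi_-u,u\rangle=\kappa_T^2\big(\ell G_\eta^{-1}\ell'+o_P(1)\big)+O_P(\kappa_T\sqrt\mu+\mu).$$

Insert this in (B.4) and use $\kappa_T\sqrt\mu\le T^{-1}+\kappa_TT^{-1/2}=o(T^{-1/2})$.

(III) The elements of $\ker\Gamma_-$ are the coefficient vectors of the row polynomials $k(z)$ of degree less than $p$ with $k(z)b(z)\equiv0$. Write $k(z)\Sigma^{-1}b(z)=\sum_jc_jz^j$. Then

$$\mathbb E\big[k(L)\varphi_{t-1}\,u_t'\big]=\sum_{j\ge0}c_j\gamma(j+1)=\gamma(0)\rho\,k(\rho)\Sigma^{-1}b(\rho).$$

We claim that the values $k(\rho)$ fill the left kernel of $b(\rho)$. Choose $q$ linearly independent rows of $b(\rho)$. For each other row, Cramer's rule gives a left kernel vector of $b(z)$ whose non-zero entries are signed $q\times q$ minors. These $r-q$ vectors are linearly independent at $\rho$. The minor with row set $\mathcal J$, multiplied by $\det(I-zA)$, equals

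$$\det\begin{pmatrix}I-zA&-zB\\C_{\mathcal J}&D_{\mathcal J}\end{pmatrix}.$$

This is a polynomial of degree at most $n<p$, which proves the claim. Thus $\ell=0$ exactly when the column space of $b(\rho)$ is invariant under $\Sigma^{-1}$, or equivalently under $\Sigma$.

If the eigenvalues of $\Sigma$ are distinct, an invariant subspace of dimension $q<r$ is orthogonal to one of the $r$ eigenvectors $v$. Since $\Sigma>0$, the row polynomial $\det(I-zA)\,v'b(z)$ is non-zero. It has at most $n$ roots. ∎

### B.3. Proof of Theorem 2

In the original algorithm the $\hat\sigma_j^2$ are the eigenvalues of $\Pi_-\Pi_+\Pi_-$, and $\hat x$ spans the leading eigenspace. By Section B.2, the $\hat\sigma_j$ converge to the canonical correlations between the two vectors (B.3).

(I) A variable in both limiting spans has no $\eta$ component, since $(\eta_t^+,\eta_t^-)$ has non-singular variance. It therefore lies in the spans of both $F_t^+$ and $F_t^-$, and hence in that of $x_t$. So $\hat\sigma_{n+1}$ has a limit smaller than one.

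*Step 1: bounded coefficients.* Put $x^{\rm p}=\mathcal KZ^-$ and $x^{\rm f}=S_0'Z^+$. Since $m=0$ and $\kappa<\infty$, both are within $O_P(N^{-1/2})$ of $x$ in $\|\cdot\|_T$. Thus $\|(I-\Pi_+)x^{\rm p}\|_T^2=O_P(1/N)$. The Courant–Fischer principle gives $1-\hat\sigma_n^2=O_P(1/N)$.

Choose as basis $\hat x$ the projection of $x^{\rm p}$ onto the leading eigenspace. The gap at $\hat\sigma_{n+1}$ gives $\|\hat x-x^{\rm p}\|_T=O_P(N^{-1/2})$, and then $\|\Pi_+\hat x-x^{\rm f}\|_T=O_P(N^{-1/2})$. Because $\hat\Gamma_\pm\ge(c/N)I$, it follows that

$$\hat x=J_-Z^-,\qquad\Pi_+\hat x=J_+Z^+,\qquad J_\pm=O_P(1).$$

*Step 2: the factor part of $\hat x$.* The difference $\pi=\hat x-\Pi_+\hat x$ satisfies $\Pi_+\pi=0$ and $\|\Pi_-\pi\|_T\le(1-\hat\sigma_n^2)\|\hat x\|_T$. Hence $\langle\pi,Z^\pm\rangle=O_P(\mu)$. By (A.5), the sequence $\pi^0=J_-F^--J_+F^+$ satisfies $\langle\pi^0,F^\pm\rangle=O_P(\mu)$.

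The sample covariance matrix of $(F^+,F^-)$ is uniformly positive definite on the range of its limit, and $\pi^0$ can be written with coefficients in this range. Hence $\|\pi^0\|_T=O_P(\mu)$.

Now write $\pi^0=(J_-F^--J_+\mathcal Ox)-J_+\mathcal Uu^+$. The bracket is a linear function of $s^*$, and the sample covariance matrix of $(s^*,u^+)$ tends to $I$. So the bracket has norm $O_P(\mu)$.

Since $\|\hat x-x\|_T\to0$, we have $J_+\mathcal O\to I_n$. After a change of basis, $d=\hat x-x$ is therefore an $O_P(1)$ matrix times $e^-$, plus a term of norm $O_P(\mu)$. By (A.5), both $\langle d,u\rangle$ and $\langle d_t,\bar u_{t-1}\rangle$ are $O_P(\mu)$. Lemma 4 proves (I).

(II) For $\kappa=0$ the two parts of (B.3) are uncorrelated at all leads and lags, so the limiting problem splits. By Lemma 1(II), the factor part has non-zero canonical correlations $\sigma_j$, and its past variates span $x_t$. The other part has canonical correlations $\tau_j$.

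If $\sigma_n>\tau_1$, continuity of the leading eigenspace gives $\|\hat x-x\|_T\to0$ in a suitable basis, and Lemma 4 applies.

If $\sigma_n<\tau_1$ and the stated gap exists, the limiting state consists of $n'<n$ combinations of $x_t$ and $n-n'$ combinations of $\eta_t^-$. In this basis $\hat A$ has a block diagonal limit, the last $n-n'$ columns of $\hat C$ tend to zero, and $\hat B$ is bounded. Hence the $n$-th singular value of $[\hat C\hat A^{i+j}\hat B]_{0\le i,j<n}$ tends to zero. The true Hankel matrix has rank $n$. ∎

### B.4. Proof of Theorem 3 and Corollary 1

(I) Put $\tilde\Gamma=\hat\Gamma_++E_+$. Then $\tilde\Gamma=\Gamma_++\tilde O(\sqrt\mu)$ and $\tilde\Gamma\ge\frac12\sqrt\mu\,I$.

*Step 1: normalization.* Uniformly over vectors $k$ with $k'\tilde\Gamma k=1$, Lemma 3 gives

$$(k'\hat{\mathcal M}k)^{1/2}=|k'\mathcal Ox+k'g|_R=\|\mathcal O'k\|(1+o_P(1))+\tilde O(\mu^{1/4}). \tag{B.5}$$

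Apply the Courant–Fischer principle. The test space $\ker\mathcal O'$ gives $\hat\sigma_{n+1}^2=\tilde O(\sqrt\mu)$. The column space of $S_0$ gives $\hat\sigma_n\ge c$.

By (B.5), $\|\mathcal O'k\|\ge c/2$ for all normalized $k$ in the leading eigenspace. This space therefore has a basis $\hat S$ with

$$\hat S'\mathcal O=I_n,\qquad\hat S'\tilde\Gamma\hat S=O_P(1),\qquad\hat S'\hat{\mathcal M}\hat S\to I_n .$$

The eigenvalue equation reads $\tilde\Gamma\hat S=\hat{\mathcal M}\hat SJ$, where $J=(\hat S'\hat{\mathcal M}\hat S)^{-1}\hat S'\tilde\Gamma\hat S=O_P(1)$.

*Step 2: comparison with $S_0$.* We have

$$\hat{\mathcal M}\hat S=\mathcal O\langle Rx,\hat S'Z^+\rangle+\langle Rg,\hat S'Z^+\rangle .$$

The last term is bounded by $|g|_R\,|\hat S'Z^+|_R=\tilde O(\sqrt\mu)$. Let $X=\hat S-S_0$. With Lemma 1(II) we obtain, for some matrix $J_1$,

$$\tilde\Gamma X=\mathcal OJ_1+\tilde O(\sqrt\mu),\qquad X'\mathcal O=0. \tag{B.6}$$

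Multiplying by $X'$ gives $\frac12\sqrt\mu\,\|X\|^2\le\|X\|\,\tilde O(\sqrt\mu)$. Hence $X=\tilde O(1)$, and (B.6) remains true with $\Gamma_+$ in place of $\tilde\Gamma$.

Let $X_1$ be the orthogonal projection of $X$ onto the range of $\Gamma_+$. This range contains the columns of $\mathcal O$ and $\mathcal U$, so $X_1'\mathcal O=0$. Multiplying by $X_1'$ and using Lemma 1(III) gives $X_1=\tilde O(\sqrt\mu)$. Consequently

$$\hat S=\tilde O(1),\qquad\hat S'\mathcal U=S_0'\mathcal U+\tilde O(\sqrt\mu). \tag{B.7}$$

*Step 3: conclusion.* Lemma 3, (B.7) and Lemma 1(II) yield

$$\langle d_t,\bar u_{t-1}\rangle=VQ_f^{-1}\langle\psi_t^f,\bar u_{t-1}\rangle+\tilde O(\mu).$$

Since $\|A_0^f\|=O(T^{-1/2})$, replacing $(Q_f,\psi^f)$ by $(Q,\psi)$ costs $O_P(1/T)$. By Lemma 4, $\hat b$ has the realization $\mathbf M(\theta_T)+\tilde O(\mu)$. Stability of $A$ gives the bound for the transfer function.

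Further, (B.7) gives $\hat S'\hat{\mathcal M}\hat S=I+\tilde O(\sqrt\mu)$ and $\hat S'\tilde\Gamma\hat S=I+VQ^{-1}V'+\tilde O(\sqrt\mu)$. The eigenvalues of $J$ are $\hat\sigma_j^{-2}$, $j\le n$, which completes the proof of (I).

(II) In the coordinates of $Z_t$ the weight is $I_f\otimes H'H\to I$. Also $\hat{\mathcal M}\to\mathcal O\mathcal O'$ by Lemma 3. With the normalization $\hat S'\mathcal O=I_n$ we get $\hat S'\to\mathcal O^\dagger$. Put

$$\lambda_t=\mathcal O^\dagger\mathcal Uu_t^+-VQ^{-1}\psi_t,\qquad\Delta_T=\langle\lambda_t,\bar u_{t-1}\rangle .$$

Lemmas 3 and 4 give the realization

$$\mathbf M(\theta_T)+\begin{pmatrix}I_n\\0\end{pmatrix}\Delta_T[\bar C,\bar D]+o_P(T^{-1/2})+\tilde O(\mu).$$

Linearizing its transfer function gives the stated expansion. By (A.2), $\mathbb E\lambda_t\psi_t'=\mathcal O^\dagger\mathcal U\mathcal O_0-V=0$. Hence $\operatorname{Var}\lambda_t=\mathcal O^\dagger\mathcal U\mathcal U'(\mathcal O^\dagger)'-VQ^{-1}V'$. Applying (B.2) to $(\lambda_t,\psi_t)$ proves the distributional claims.

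The statements on $n$ and $m$ in Corollary 1 follow from (I) and $\tilde O(\sqrt\mu)=o_P(\mu^{1/4})$. The statement on $q$ follows because the residual variance in step 3 is $HDD'H'+\tilde O(\sqrt\mu)$, by the proof of Lemma 4. ∎
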